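# Lack of fit matrices: A dimension-free Maxwell theorem and its limits

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Fisher information matrix; Hardy inequality; Maxwell's theorem; spherical symmetry; stability of characterizations; white noise matrix.

*MSC 2020:* Primary 62H05; secondary 62B10, 60E15.

*Abstract:* Lindsay & Yao (2012) introduced information matrices that measure departure from normality, from independence and from spherical symmetry. By Maxwell's theorem, the first departure vanishes when the other two do. We determine what remains true when they are only small. For a standardized, positive, continuously differentiable density with finite Fisher information, the independence and symmetry terms, summed over coordinates, bound the squared total variation distance to the spherical normal family. The constant does not depend on the dimension. These terms do not bound the normality matrix itself, even under sub-Gaussian tails. They do bound it after normal smoothing at a fixed bandwidth, provided a moment of order $p>2$ is bounded, and the optimal exponent is $(p-2)/(p+2)$. We also prove a linear stability theorem in total variation. A density on $\mathbb R^d$ that is within $\varepsilon$ of a spherical density, and of a product over blocks of sizes $k\le d-k$, is within $C\sqrt{d/k}\,\varepsilon$ of a normal density. The factor $\sqrt{d/k}$ is optimal.

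## 1. INTRODUCTION

Let $\mathbf Y$ be a standardized random vector in $\mathbb R^d$, $d\ge2$, whose density $f$ is positive, continuously differentiable and of finite Fisher information. Building on Hui & Lindsay (2010), Lindsay & Yao (2012) formed three lack of fit matrices from the score of $f$: $J_{n\mathrm{lof}}$ for normality, $J_{i\mathrm{lof}}$ for independence and $J_{s\mathrm{lof}}$ for spherical symmetry. Their conclusions concern the case in which a diagnostic is exactly zero. This paper asks what can be concluded when the last two diagnostics are small.

The question is basic to their analysis. They were led to separate independence from symmetry by the theorem of Maxwell (1860) that only normal distributions have both properties. One would therefore like to know that any substantial non-normality must appear in one of the two diagnostics, however large $d$ is.

Write $S_+$ for the trace of $J_{s\mathrm{lof}}$, and $D_+$ for the sum of the independence terms of the $d$ coordinates. Our first answer is that
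$$\inf_{\sigma>0}d_{TV}\{f,N(0,\sigma^2I_d)\}\le C\sqrt{D_++S_+}\tag{1}$$
for an absolute constant $C$. No further moment condition or Poincaré inequality is assumed, and the square root is optimal in every dimension.

The answer changes if non-normality is measured by $J_{n\mathrm{lof}}$. Suppose that the two diagnostics of one coordinate sum to at most a small number $\varepsilon$. The table gives the order of the largest possible diagonal entry of $J_{n\mathrm{lof}}$ for that coordinate. Smoothing means normal kernel smoothing at a fixed bandwidth, and the tail bounds are fixed, sufficiently large constants. The orders are uniform in $d$.

| Class of standardized densities | Worst case |
|---|---|
| Sub-Gaussian coordinates, not smoothed | $\infty$ |
| Smoothed, no tail condition | $1$ |
| Smoothed, bounded $p$th moments, $p>2$ | $\varepsilon^{(p-2)/(p+2)}$ |
| Smoothed, sub-Gaussian coordinates | $\varepsilon\log^2(1/\varepsilon)$ |

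There are three related lines of earlier work. The first is the stability theory of the Kac–Bernstein characterization. Meshalkin (1968) obtained the rate $\varepsilon^{1/3}$ in Kolmogorov distance under a third moment condition, and Mahvari & Kramer (2023) treated vectors through characteristic functions. These results use a single rotation and weaker distances, so they neither contain ours nor follow from them. The second is the theorem of Diaconis & Freedman (1987) that a few coordinates of a spherical vector are close to a scale mixture of normals. It does not use independence and does not describe the whole vector.

The third line, which is closest in method, comes from kinetic theory. Desvillettes & Villani (2000) and Desvillettes (2015) bounded Fisher information by rotational derivatives of a density that is exactly a product. Here independence is known only through a score diagnostic, and that diagnostic can be small for strongly dependent variables. We overcome this with a Hardy inequality. We know of no earlier dimension-free bound of the form (1), nor of an earlier linear stability bound for Maxwell's theorem in total variation.

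Section 2 reviews the diagnostics. Section 3 proves the stability theorem in total variation, and Section 4 uses it to prove (1). Section 5 establishes the table, and Section 6 contains a discussion.

## 2. LACK OF FIT MATRICES

We call a density *regular* if it is positive and continuously differentiable and its score $U=\nabla\log f$ is square integrable. *Standardized* means $\mathrm E\mathbf Y=0$ and $\mathrm{var}(\mathbf Y)=I_d$. The letters $C,c$ denote positive absolute constants that may change from line to line, with subscripts showing any dependence. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $Z$ for a standard normal variable. We use the standard bounds
$$d_{TV}(p,q)^2\le1-\Big(\int\sqrt{pq}\Big)^2\le\int(\sqrt p-\sqrt q)^2.\tag{2}$$

For regular $f$, integration by parts with a cutoff at infinity gives
$$\mathrm E(U^{\mathrm T}\xi)=-\mathrm E(\operatorname{div}\xi)\tag{3}$$
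for every vector field $\xi\in W^{1,1}_{\rm loc}$ with $\mathrm E|\xi|^2+\mathrm E|\operatorname{div}\xi|<\infty$.

Let $P^\perp=I_d-\mathbf Y\mathbf Y^{\mathrm T}/|\mathbf Y|^2$. For a regular standardized density and a unit vector $u$, the diagnostics of Lindsay & Yao (2012) in direction $u$ are
$$\begin{aligned}
N(u)&=u^{\mathrm T}J_{n\mathrm{lof}}u=\|u^{\mathrm T}(U+\mathbf Y)\|^2,\\
S(u)&=u^{\mathrm T}J_{s\mathrm{lof}}u=\|u^{\mathrm T}P^\perp U\|^2,\\
D(u)&=u^{\mathrm T}J_{\mathbf Y}u-J_{u^{\mathrm T}\mathbf Y}=\|u^{\mathrm T}U-\mathrm E(u^{\mathrm T}U\mid u^{\mathrm T}\mathbf Y)\|^2.
\end{aligned}$$
The last quantity is their $(J_{i\mathrm{lof}})_{11}$ when $u^{\mathrm T}\mathbf Y$ is taken as the first block. It is the deficit in the superadditivity inequality of Carlen (1991). We write $N_+,S_+,D_+$ for the sums over the coordinate vectors $u=e_1,\ldots,e_d$. Clearly $D(u)\le N(u)$, and $S_+\le N_+$ because $P^\perp\mathbf Y=0$. Our problem is to reverse these inequalities.

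When one direction is under study we rotate it to $e_1$ and write $\mathbf Y=(t,y)$, with $y\in\mathbb R^{d-1}$. We put
$$\rho(t)=\mathrm E(U_1\mid t),\qquad A=e_1^{\mathrm T}P^\perp U.$$
Thus $\rho$ is the marginal score of $t$, and
$$S(e_1)=\|A\|^2,\qquad D(e_1)=\|U_1-\rho\|^2,\qquad N(e_1)=D(e_1)+\|\rho+t\|^2.\tag{4}$$

Several of our examples are finite mixtures. If $\tilde U$ is the score of the component from which $\mathbf Y$ was drawn, then $U=\mathrm E(\tilde U\mid\mathbf Y)$. Jensen's inequality gives, for any function $g$,
$$S_+\le\mathrm E|P^\perp\tilde U|^2,\qquad D(e_i)\le\|U_i-g(Y_i)\|^2\le\|\tilde U_i-g(Y_i)\|^2.\tag{5}$$

## 3. MAXWELL'S THEOREM IN TOTAL VARIATION

No smoothness or moment assumption is made in this section.

### 3.1. Step 1: The Squared Radii

Let $G_a$ be a gamma variable with shape $a\ge1/2$ and unit scale. Denote its density, distribution function and median by $p_a$, $F_a$ and $m_a$. The usual bounds for the digamma and trigamma functions give
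$$\mathrm E\log^2(G_a/a)\le a^{-1}+2a^{-2}\le5/a,\qquad\text{and hence}\qquad|\log(m_a/a)|\le4/\sqrt a.\tag{6}$$

Put $I_a(M)=\{r:|\log(r/a)|\le M/\sqrt a\}$ and $\psi_a^*=\min(F_a,1-F_a)/p_a$. We need the estimates
$$\psi_a^*\le C\sqrt a\ \text{ on }(0,\infty),\qquad\psi_a^*\ge c_M\sqrt a\ \text{ on }I_a(M).\tag{7}$$
To check them, write $r=ae^v$. Then
$$p_a(r)=\frac{a^ae^{-a}}{\Gamma(a)}\,\frac1r\,\exp\{-a(e^v-1-v)\}.$$
By Stirling's formula, $c_M\le\sqrt a\,p_a\le C_M$ on $I_a(M)$. Each of the two intervals forming $I_a(M+1)\setminus I_a(M)$ therefore has probability at least $c_M$, which proves the lower bound.

For $a\ge1$, log-concavity makes $F_a/p_a$ increasing and $(1-F_a)/p_a$ nonincreasing. Thus $\psi_a^*\le1/\{2p_a(m_a)\}\le C\sqrt a$ by (6). For $a<1$, the factor $r^{a-1}$ is decreasing, so $(1-F_a)/p_a\le1$. This proves (7).

The next result is a stability statement for the beta–gamma relation that underlies the characterization of Lukacs (1955). Its proof uses the method of Stein (1972), with the gamma operator found in Diaconis & Zabell (1991), in two variables at once.

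**Proposition 3.1.** *Let $1/2\le a\le b$. Let $Q$ be the law of positive variables $(R_1,R_2)$ such that $R_1/(R_1+R_2)$ is $\mathrm{Beta}(a,b)$ and independent of $R_1+R_2$. Suppose that $d_{TV}(Q,\mu\otimes\nu)\le\varepsilon$, where $\mu,\nu$ are nonatomic laws on $(0,\infty)$. Then, for some $\tau>0$,*
$$d_{TV}(\mu,\tau G_a)\le C\varepsilon,\qquad d_{TV}(\nu,\tau G_b)\le C\sqrt{b/a}\;\varepsilon.$$

*Proof.* We may assume $\varepsilon\le0.05$. Rescale both variables by a common factor so that $m_a$ is a median of $\mu$. We show that $\tau=1$ then works.

We first locate the two laws. Under $Q$, the ratio $R_1/R_2$ is distributed as a ratio of independent variables $G_a/G_b$. By (6) and Markov's inequality, the event
$$|\log(R_1/a)-\log(R_2/b)|\le20/\sqrt a$$
has probability at least $0.95$ under $Q$, and so at least $0.9$ under $\mu\otimes\nu$. By Fubini's theorem, some interval of logarithmic length $40/\sqrt a$ has $\mu$-mass at least $0.9$. This interval contains $m_a$. With $M=64$, it follows that
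$$\mu\{I_a(M)\}\ge0.9,\qquad\nu\{r:|\log(r/b)|\le M/\sqrt a\}\ge0.8.\tag{8}$$

Define
$$\mathcal A_a\psi=\frac{(p_a\psi)'}{p_a}=\psi'+\Big(\frac{a-1}r-1\Big)\psi.$$
Let $\psi_1,\psi_2$ be bounded and locally absolutely continuous. Assume that $\mathcal A_a\psi_1$ and $\mathcal A_b\psi_2$ are bounded, and that $p_a\psi_1$ and $p_b\psi_2$ tend to zero at the origin.

Under $Q$, the conditional density of $R_1$ given $R_1+R_2=s$ is proportional to $p_a(r)p_b(s-r)$. The function $(p_a\psi_1)(r)\,(p_b\psi_2)(s-r)$ vanishes at $r=0$ and $r=s$. Integrating its derivative gives
$$\mathrm E_Q\{\psi_2(R_2)\mathcal A_a\psi_1(R_1)-\psi_1(R_1)\mathcal A_b\psi_2(R_2)\}=0.$$
The integrand is bounded, so we may pass from $Q$ to $\mu\otimes\nu$:
$$\begin{aligned}
&|\nu(\psi_2)\,\mu(\mathcal A_a\psi_1)-\mu(\psi_1)\,\nu(\mathcal A_b\psi_2)|\\
&\qquad\le2\varepsilon\big(\|\psi_2\|_\infty\|\mathcal A_a\psi_1\|_\infty+\|\psi_1\|_\infty\|\mathcal A_b\psi_2\|_\infty\big).
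\end{aligned}\tag{9}$$

Take $\psi_1=\psi_a^*$. Then $\mathcal A_a\psi_1(r)=\operatorname{sign}(m_a-r)$ has $\mu$-mean zero, while $\mu(\psi_1)\ge c\sqrt a$ by (7) and (8). Hence
$$|\nu(\mathcal A_b\psi_2)|\le C\varepsilon\big(\|\psi_2\|_\infty/\sqrt a+\|\mathcal A_b\psi_2\|_\infty\big).\tag{10}$$
For a Borel set $B$, let
$$\psi_{b,B}(r)=\frac1{p_b(r)}\int_0^r\{1_B(s)-\Pr(G_b\in B)\}\,p_b(s)\,\mathrm ds.$$
Then $|\psi_{b,B}|\le\psi_b^*\le C\sqrt b$ and $\mathcal A_b\psi_{b,B}=1_B-\Pr(G_b\in B)$. Substitution in (10) proves the bound for $\nu$.

For $\mu$, take $\psi_2(r)=\chi\{\sqrt a\log(r/b)\}$, where $\chi$ is the trapezoid equal to one on $[-M,M]$ and zero outside $[-M-1,M+1]$. On the support of $\psi_2$ we have $r\ge cb$ and $|b/r-1|\le C/\sqrt a$. Since $b\ge a\ge1/2$, this gives $\|\mathcal A_b\psi_2\|_\infty\le C/\sqrt a$. Thus $|\nu(\mathcal A_b\psi_2)|\le C\varepsilon/\sqrt a$ by (10), and $\nu(\psi_2)\ge0.8$ by (8). Now (9), with $\psi_1=\psi_{a,B}$, yields $|\mu(B)-\Pr(G_a\in B)|\le C\varepsilon$. ■

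### 3.2. Step 2: The Whole Vector

**Proposition 3.2.** *Let $\mathbf X=(\mathbf X_1,\mathbf X_2)$ have density $f$ on $\mathbb R^k\times\mathbb R^{d-k}$, where $1\le k\le d/2$. Suppose that $f$ is within $\varepsilon$ in total variation of a spherically symmetric density, and also of a product density $g_1(\mathbf x_1)g_2(\mathbf x_2)$. Then, for some $\sigma>0$,*
$$d_{TV}\{\mathbf X_1,N(0,\sigma^2I_k)\}\le C\varepsilon,\qquad d_{TV}\{\mathbf X,N(0,\sigma^2I_d)\}\le C\sqrt{d/k}\;\varepsilon.$$

*Proof.* Map both approximating laws by $\mathbf x\mapsto(|\mathbf x_1|^2,|\mathbf x_2|^2)$. Their images satisfy the hypotheses of Proposition 3.1 with $a=k/2$, $b=(d-k)/2$ and error $2\varepsilon$. Under the spherical law, therefore, $|\mathbf X_1|^2$ is within $C\varepsilon$ of $\tau G_{k/2}$, and $|\mathbf X|^2$ is within $C\sqrt{d/k}\,\varepsilon$ of $\tau G_{d/2}$.

Marginals of spherical laws are spherical, and the distance between two spherical laws equals the distance between their radial laws. The result follows with $\sigma^2=\tau/2$. ■

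A spherical normal density is both spherical and a product. So when $k=\lfloor d/2\rfloor$, the distance to the spherical normal family is comparable, up to absolute constants, to the sum of the distances to the two larger classes. For unequal blocks the extra factor is necessary.

**Example 3.1.** Let $f$ be the equal mixture of $N(0,I_d)$ and $N(0,e^vI_d)$, where $v=40/\sqrt d$. It is spherical. The squared Hellinger affinity of $N(0,I_k)$ and $N(0,e^vI_k)$ is $\cosh(v/2)^{-k}\ge1-kv^2/8$. By (2), $f$ is within $C\sqrt{k/d}$ of the product of $N(0,I_k)$ and the law of $\mathbf X_2$.

On the other hand, (6) shows that under $N(0,\sigma^2I_d)$ the statistic $\log(|\mathbf X|^2/d)$ lies in the open interval of radius $v/4$ about $\log\sigma^2$ with probability at least $0.9$. That interval misses the corresponding interval for one of the two components. Hence $f$ is at distance at least $0.45-0.1$ from every $N(0,\sigma^2I_d)$.

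## 4. FROM SCORES TO DISTRIBUTIONS

Throughout this section $f$ is regular and standardized.

### 4.1. Spherical Symmetry

Let $\bar f$ be the average of $f$ over all orthogonal transformations. Let $f^\circ$ be its average over those that fix $e_1$.

**Proposition 4.1.** *We have $d_{TV}(f,\bar f)\le\sqrt{S_+}$ and $d_{TV}(f^\circ,\bar f)\le C\sqrt{S(e_1)}$.*

*Proof.* Let $q_r$ be the density of $\mathbf Y/r$ given $|\mathbf Y|=r$, relative to the uniform probability on the unit sphere. The spherical gradient of $\log q_r$ is $rP^\perp U$. The spectral gap of the sphere is $d-1$, so (2) and the Poincaré inequality for $\sqrt{q_r}$ give
$$d_{TV}(q_r,1)^2\le1-\Big(\int\sqrt{q_r}\Big)^2\le\frac{r^2}{4(d-1)}\,\mathrm E\big(|P^\perp U|^2\,\big|\,|\mathbf Y|=r\big).$$
Take square roots and average over $r$. The Cauchy–Schwarz inequality and $\mathrm E|\mathbf Y|^2=d$ prove the first claim.

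For the second, let $\theta$ be the angle to $e_1$. Its density under the uniform law is $\omega(\theta)\propto\sin^{d-2}\theta$. Let $q_r^\circ(\theta)$ be the average of $q_r$ at angle $\theta$. Since $\sin\theta\,\partial_\theta q_r=-rAq_r$,
$$\int_0^\pi|(q_r^\circ)'|\sin\theta\;\omega\,\mathrm d\theta\le r\,\mathrm E\big(|A|\,\big|\,|\mathbf Y|=r\big).$$
For $\theta\le\pi/2$, the substitution $\sin\varphi=v\sin\theta$ gives
$$\int_0^\theta\sin^{d-2}\varphi\,\mathrm d\varphi\le\sin^{d-1}\theta\int_0^1\frac{v^{d-2}}{\sqrt{1-v^2}}\,\mathrm dv\le\frac C{\sqrt d}\sin^{d-1}\theta,$$
and the other hemisphere is symmetric. Integrating $(q_r^\circ)'$ from the equator and using Fubini's theorem, we obtain
$$\frac12\int|q_r^\circ-1|\,\omega\le\int|q_r^\circ-q_r^\circ(\pi/2)|\,\omega\le\frac{Cr}{\sqrt d}\,\mathrm E\big(|A|\,\big|\,|\mathbf Y|=r\big).$$
Average over $r$ as before. ■

### 4.2. Independence

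The independence diagnostic has no such bound of its own. Consider a mixture of narrow spherical normal clusters whose centres differ in every coordinate. Each coordinate identifies the cluster, so $D_+$ is nearly zero by (5), although the dependence is strong.

The symmetry diagnostic rules out this behaviour. To show this we adapt the integration by parts proof of Hardy's inequality (Hardy, Littlewood & Pólya, 1952). Define
$$H(t)^2=\int\big\{\sqrt{f(y\mid t)}-\sqrt{f(y\mid0)}\big\}^2\,\mathrm dy,\qquad\eta=\sqrt{D(e_1)}+\sqrt{2S(e_1)}.$$

**Proposition 4.2.** *We have $\|H(t)/t\|\le\eta$. Consequently $f$ is within $\eta$ in total variation of the product $f_1(t)f(y\mid0)$, where $f_1$ is the density of $t$.*

*Proof.* Finite Fisher information means that $\sqrt f\in W^{1,2}(\mathbb R^d)$. The $L^2(\mathrm dy)$-valued map $t\mapsto\sqrt{f(t,\cdot)}$ thus has a locally absolutely continuous version. By continuity of $f$, this version is the map itself. In particular $f_1$ is continuous and positive.

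The map $t\mapsto\sqrt{f(\cdot\mid t)}$ has derivative $\frac12(U_1-\rho)\sqrt{f(\cdot\mid t)}$. It follows that $H$ is locally absolutely continuous, with
$$H(0)=0,\qquad H\le\sqrt2,\qquad2\|H'(t)\|\le\sqrt{D(e_1)}.$$

Fix $b>0$, and put
$$G=\frac H{b+|t|},\qquad\psi=\operatorname{sign}(t)\,HG,\qquad\xi=\psi(t)P^\perp e_1.$$
The function $\psi$ is bounded, and it is locally absolutely continuous because $H(0)=0$. The derivatives of $P^\perp e_1$ are $O(1/|\mathbf Y|)$, which is locally integrable for $d\ge2$. So (3) applies to $\xi$. Direct calculation gives
$$\begin{aligned}
-\operatorname{div}\xi&=\Big(1-\frac{t^2}{|\mathbf Y|^2}\Big)\{G^2-2\operatorname{sign}(t)\,GH'\}+(d-1)\frac{|t|(b+|t|)}{|\mathbf Y|^2}\,G^2\\
&\ge G^2-2G|H'|.
\end{aligned}$$
Since $U^{\mathrm T}\xi=A\psi$, we get
$$\|G\|^2\le2\,\mathrm E(G|H'|)+\mathrm E(|A|HG)\le\eta\|G\|.$$
As $G$ is bounded, $\|G\|\le\eta$. Letting $b\downarrow0$ proves the first claim. By (2), the distance in the second claim is at most $\mathrm EH\le\|t\|\,\|H/t\|\le\eta$. ■

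### 4.3. Normality

**Proposition 4.3.** *Let $f$ be a regular standardized density on $\mathbb R^d$, $d\ge2$.*

*(a) For every unit vector $u$, $f$ is within $C\sqrt{D(u)+S(u)}$ in total variation of a law under which $u^{\mathrm T}\mathbf Y$ is centred normal and independent of the orthogonal component of $\mathbf Y$.*

*(b) For some $\sigma>0$, $d_{TV}\{f,N(0,\sigma^2I_d)\}\le C\sqrt{D_++S_+}$.*

*Proof.* Rotate $u$ to $e_1$. By Proposition 4.2, $f$ is within $\eta$ of a product. Averaging over orthogonal transformations of $y$ shows that $f^\circ$ is also within $\eta$ of a product. By Proposition 4.1, $f^\circ$ is within $C\eta$ of the spherical density $\bar f$. Apply Proposition 3.2 to $f^\circ$ with $k=1$. It gives
$$d_{TV}\{f_1,N(0,\sigma^2)\}\le C\eta,\qquad d_{TV}\{f^\circ,N(0,\sigma^2I_d)\}\le C\sqrt d\,\eta.$$
The first bound and Proposition 4.2 prove (a).

For (b), choose a coordinate vector $u$ with $D(u)+S(u)\le(D_++S_+)/d$. The second bound is then at most $C\sqrt{D_++S_+}$. Averaging over all orthogonal transformations gives the same bound for $\bar f$. Finally, $d_{TV}(f,\bar f)\le\sqrt{S_+}$ by Proposition 4.1. ■

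**Example 4.1.** The square root in (b) cannot be improved in any dimension. Let $g\ne0$ be smooth, odd and compactly supported, with $\mathrm E\{Zg(Z)\}=0$. Multiply the $N(0,I_d)$ density by $1+\lambda g(t)$, for small $\lambda>0$. The result is regular and standardized, with $D_+=0$ and $S_+\le N_+\le C\lambda^2$. Its distance from its reflection in $t$ is $\lambda\mathrm E|g(Z)|$. Its distance from every spherical law is at least half of this.

**Remark 4.1.** Lindsay & Yao (2012) allow blocks of any size in the independence decomposition. In (b), the coordinatewise terms cannot be replaced by the term for a split into halves. The equal mixture of $N(0,I_d/2)$ and $N(0,3I_d/2)$ is standardized and spherical, and its distance from the spherical normals is at least $1/2-o(1)$ as $d\to\infty$. The length of either half identifies the component with error probability at most $Ce^{-cd}$. The argument for (5) then bounds $\operatorname{tr}(J_{i\mathrm{lof}})_{11}$ by $Cde^{-cd}$.

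## 5. RECOVERING THE NORMALITY MATRIX

### 5.1. Without Smoothing

Proposition 4.3 might suggest that $J_{n\mathrm{lof}}$ is small whenever the other two diagnostics are. This is false. A thin disc placed across a coordinate axis has a large score that is almost radial and also depends almost entirely on one coordinate.

**Proposition 5.1.** *For each $d\ge2$ there are regular standardized densities with $\mathrm E\exp(Y_i^2/200)\le2$ for all $i$, along which $D_++S_+\to0$ and $N(e_1)\to\infty$.*

*Proof.* Let $\lambda\downarrow0$, and set $m=\lambda^3$ and $T=10\sqrt{\log(1/\lambda)}$. Constants in this proof may depend on $d$. With probability $m$, draw
$$t=\pm T+\lambda^2Z_1,\qquad y=\lambda(Z_2,\ldots,Z_d),$$
using a fair sign and independent standard normals. Otherwise draw from a centred normal with covariance $\operatorname{diag}(\sigma_1^2,\ldots,\sigma_d^2)$, chosen to standardize the mixture. Then $\sigma_i^2=1+O(mT^2)$. The tail condition holds for small $\lambda$, because $m\exp(2T^2/200)=\lambda^2$.

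On the central component, $|P^\perp\tilde U|\le|\tilde U+\mathbf Y|$, which contributes $O(m^2T^4)$ to the first bound in (5). On the discs, provided $|t|\ge1$, we have $|P^\perp e_1|=|y|/|\mathbf Y|\le|y|$. Hence
$$|P^\perp\tilde U|\le\lambda^{-2}(|Z_1|+1)|y|.$$
The event $|Z_1|>\lambda^{-2}$, which contains the exception $|t|<1$, contributes less than any power of $\lambda$. Thus $S_+=O(m\lambda^{-2})=O(\lambda)$. For $i\ge2$, the choice $g(x)=-x/\sigma_i^2$ in (5) gives $D(e_i)=O(\lambda)$.

For $i=1$, let $g(t)=-(t\mp T)/\lambda^4$ when $|t\mp T|\le1$, and $g(t)=-t/\sigma_1^2$ elsewhere. On the discs, $g=\tilde U_1$ unless $|Z_1|>\lambda^{-2}$. On the central component, $g=\tilde U_1$ outside an event of probability $O(\lambda^{40})$, where their difference is $O(\lambda^{-4})$. By (5),
$$D(e_1)\le\|U_1-g\|^2=O(\lambda).$$
But $\|g\|^2\ge m\lambda^{-4}/2\to\infty$. Therefore $\|U_1+t\|\to\infty$. ■

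### 5.2. Kernel Smoothing

Hui & Lindsay (2010) and Lindsay & Yao (2012) work with a normal kernel at a fixed bandwidth. We say that $\mathbf Y$ is *$h$-smoothed* if
$$\mathbf Y=\frac{\mathbf X+h\mathbf Z}{\sqrt{1+h^2}},$$
where $\mathbf X$ is any standardized vector and $\mathbf Z\sim N(0,I_d)$ is independent of it. Such a vector is standardized and has a regular density.

Put $\Lambda=1+h^{-2}$. The marginal score in any direction satisfies
$$|\rho(t)|\le\Lambda(1+|t|),\tag{11}$$
a bound of the kind used by Polyanskiy & Wu (2016). To see this, write $t=\zeta+\Lambda^{-1/2}Z$ with $\mathrm E|\zeta|\le1$. Then $|\rho(x)|\le\Lambda\,\mathrm E(|x-\zeta|\mid t=x)$. Conditioning reweights the law of $\zeta$ by a decreasing function of $|x-\zeta|$, so this conditional mean is at most $\mathrm E|x-\zeta|\le1+|x|$.

**Proposition 5.2.** *Let $\mathbf Y$ be $h$-smoothed, let $u$ be a unit vector, and put $t=u^{\mathrm T}\mathbf Y$. For every $T\ge1$,*
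$$N(u)\le C\Lambda^4\Big[T^4\{D(u)+S(u)\}+\mathrm E\big(t^21_{\{|t|>T\}}\big)\Big].\tag{12}$$
*In particular, suppose that $D(u)+S(u)\le\varepsilon$, where $0<\varepsilon\le1/2$.*

*(a) If $\mathrm E|t|^p\le K$ with $p>2$, then $N(u)\le C_{h,K}\,\varepsilon^{(p-2)/(p+2)}$.*

*(b) If $\mathrm E\exp(t^2/K)\le2$, then $N(u)\le C_{h,K}\,\varepsilon\log^2(1/\varepsilon)$.*

*Proof.* Take $u=e_1$. As in Desvillettes (2015), we integrate out the other variables against a test function and solve for the score. Put $n=d-1$, $R=|y|^2$, and
$$\alpha=\frac R{R+n},\qquad\beta=\operatorname{div}_y\frac y{R+n}=(1-\alpha)\Big(1-\frac{2\alpha}n\Big).$$
Then $0\le\alpha\le1$, $|\beta|\le1$ and $\beta\ge1-3\alpha$. Let $v(t)=\mathrm E(\alpha\mid t)$ and $w(t)=\mathrm E(\beta\mid t)$, with values $v_0,w_0$ at $t=0$. By (2),
$$|v-v_0|\le H,\qquad|w-w_0|\le2H.\tag{13}$$

The definition of $A$ says that $(R+t^2)A=RU_1-t\,y^{\mathrm T}\nabla_y\log f$. Divide by $R+n$, condition on $t$, and integrate by parts in $y$. For almost every $t$,
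$$v\rho+wt=\mathrm E\Big\{\frac{R+t^2}{R+n}\,A-\alpha(U_1-\rho)\,\Big|\,t\Big\}=:e(t).$$
For $|t|\le T$ the fraction is at most $T^2$, so $\|e\,1_{\{|t|\le T\}}\|\le T^2\eta$. From (11) and (13),
$$|v_0\rho+w_0t|\le\begin{cases}|e|+4\Lambda T^2H/|t|,&0<|t|\le T,\\3\Lambda|t|,&|t|>T.\end{cases}$$
Proposition 4.2 now gives
$$\Delta:=\|v_0\rho+w_0t\|\le5\Lambda T^2\eta+3\Lambda\|t\,1_{\{|t|>T\}}\|.\tag{14}$$

It remains to remove $v_0$ and $w_0$. Since $\mathrm E\{(\rho+t)t\}=0$ by (3),
$$\Delta^2=v_0^2\|\rho+t\|^2+(w_0-v_0)^2.$$
If $\Delta\le1/2$, then $1-4v_0\le w_0-v_0\le1/2$. Thus $v_0\ge1/8$ and $\|\rho+t\|^2\le64\Delta^2$. If $\Delta>1/2$, then (11) gives $\|\rho+t\|^2\le\|\rho\|^2\le4\Lambda^2\le16\Lambda^2\Delta^2$. In either case (12) follows from (4) and (14).

For (a), the tail term is at most $KT^{2-p}$, and we take $T=\varepsilon^{-1/(p+2)}$. For (b), it is at most $C_Ke^{-T^2/(2K)}$, and we take $T^2=\max\{1,2K\log(1/\varepsilon)\}$. ■

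### 5.3. Matching Lower Bounds

Both rates are attained by adding a small, distant and diffuse component to a normal density. Distant components of small mass were used by Bobylev & Cercignani (1999) to disprove a linear entropy production inequality. Ours must also stay away from the coordinate hyperplanes, so that the independence diagnostic misses it.

**Proposition 5.3.** *Fix $h>0$. For every $d\ge2$ and all sufficiently small $\varepsilon>0$, each of the following can be achieved by an $h$-smoothed vector with $D(e_i)+S(e_i)\le\varepsilon$. All bounds hold for every $i$, and the range of $\varepsilon$ does not depend on $d$.*

*(a) For given $p>2$ and $K>\mathrm E|Z|^p$: $\ \mathrm E|Y_i|^p\le K$ and $N(e_i)\ge c_{h,p,K}\,\varepsilon^{(p-2)/(p+2)}$.*

*(b) $\mathrm E\exp(Y_i^2/200)\le2$ and $N(e_i)\ge c\,\varepsilon\log^2(1/\varepsilon)$.*

*(c) $N(e_i)\ge c_h$.*

*Proof.* Let $\mathbf V$ have independent coordinates with a fixed symmetric density, supported on $1\le|v|\le2$ and of finite Fisher information $I_0$. Write $\kappa^2=1/\Lambda<1$. Take $T$ large and $m$ such that
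$$e^{-T^2/20}\le m\le\frac{1-\kappa^2}{10T^2}.\tag{15}$$
With probability $m$ let $\mathbf Y=T\mathbf V+\kappa\mathbf Z$. Otherwise let $\mathbf Y\sim N(0,\sigma^2I_d)$, where
$$(1-m)\sigma^2+m(T^2\,\mathrm EV_1^2+\kappa^2)=1.$$
Then $(1+\kappa^2)/2\le1-5mT^2\le\sigma^2\le1$. Both components contain an independent $N(0,\kappa^2I_d)$ summand, so $\mathbf Y$ is $h$-smoothed.

Convolution decreases Fisher information, so each coordinate of the outer component has information at most $I_0/T^2$. The central component has a radial score. By (5) and exchangeability, $S(e_i)=S_+/d\le mI_0/T^2$.

Next take $g(t)=-\sigma^{-2}t\,1_{\{|t|\le T/2\}}$, so that $|g|\le T$. On the outer component, $|t|\le T/2$ requires $|Z_1|\ge T/2$. Hence
$$\|\tilde U_1-g\|^2\le4\,\mathrm E\big(Z^21_{\{|Z|>T/2\}}\big)+\frac{2mI_0}{T^2}+2mT^2\Pr(|Z|\ge T/2)\le\frac{Cm}{T^2},$$
where the last step uses (15). By (5), this bounds both $D(e_1)$ and $\|U_1-g\|^2$. Also
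$$\|g+t\|^2\ge\mathrm E\big(t^21_{\{|t|>T/2\}}\big)\ge mT^2/8.$$
The triangle inequality and exchangeability give, for large $T$ and an absolute constant $C_0$,
$$D(e_i)+S(e_i)\le C_0\,m/T^2,\qquad N(e_i)\ge mT^2/16.$$

We now choose $m$ as a function of $T$. On the outer component $|Y_i|\le2T+|Z_i|$.

For (a), take $m=\gamma T^{-p}$. The moment bound holds if $\gamma=\gamma_{p,K}$ is small.

For (b), take $m=e^{-T^2/20}$. The outer component contributes at most $Cme^{T^2/25}\to0$ to the exponential moment, and the central component contributes less than $1.01$.

For (c), take $m=(1-\kappa^2)/(10T^2)$.

In each case (15) holds for large $T$. Solving $C_0m/T^2=\varepsilon$ for $T$ gives the stated lower bound. ■

**Remark 5.1.** In case (c), the law of $\mathbf Y$ is within $m\to0$ of $N(0,\sigma^2I_d)$, with $\sigma$ bounded away from one. So the scale in Proposition 4.3 cannot be fixed at one, even though $\mathbf Y$ is standardized.

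## 6. DISCUSSION

For regular standardized densities, the independence and symmetry diagnostics together certify that the whole distribution is close to normal, with no loss as the dimension grows. The choice of blocks matters. If dependence is measured in total variation, a split into halves gives the best order (Proposition 3.2 and Example 3.1). If it is measured by Fisher information, single coordinates suffice and a split into halves does not (Proposition 4.3 and Remark 4.1).

The two diagnostics do not account for the normality matrix in the way that sums of squares account for a total. Thin components and distant components can each carry information that both diagnostics miss. Smoothing controls the first kind and a tail condition controls the second, but neither is enough alone. Even with smoothing and sub-Gaussian tails, a factor $\log^2(1/\varepsilon)$ is unavoidable.

All of these results concern population quantities. We have not optimized the absolute constants or the dependence on $h$, and a test based on (1) would also need error bounds for estimates of $D_+$ and $S_+$.
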